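# A CONVERSE TO THE LYUSTERNIK–GRAVES THEOREM IN SMOOTH SEPARABLE $C(K)$ SPACES AND THE SZLENK INDEX OF LIPSCHITZ QUOTIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly differentiable mapping that is metrically regular has a surjective derivative. A regular Lipschitz mapping $h:X\to Y$ may have no derivative anywhere, and we ask what linear information survives. If $X=C(K)$ with $K$ countable and compact, we prove that regularity of $h$ at a single point yields a bounded linear operator from $X$ onto $Y$. Among separable $C(K)$ spaces, this property characterizes those with an equivalent Fréchet-smooth norm. If $X$ is any Banach space with separable dual, we prove that regularity at a single point forces the Szlenk index of $Y$ to be at most that of $X$. Thus every Lipschitz quotient of $c_0$ is a linear quotient of $c_0$, the Szlenk index of a separable space is a Lipschitz invariant, and two separable $C(K)$ spaces are Lipschitz isomorphic only if they are linearly isomorphic.

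**Key words.** metric regularity, Lipschitz quotient, viscosity subderivative, Szlenk index, smooth spaces, spaces of continuous functions

**AMS subject classifications.** 49J53, 46B80, 49J52, 46B03, 46E15, 58C20

## 1. Introduction

By the Lyusternik–Graves theorem, a strictly differentiable mapping $h$ between Banach spaces $X$ and $Y$ is metrically regular at $x_0$ when $\nabla h(x_0)$ is onto. For such mappings the converse is elementary. Borwein and Zhu [5, §4] used viscosity subderivatives to obtain constrained forms of this criterion, assuming that $h$ is strictly differentiable and that both spaces are smooth. Neither assumption is needed to define regularity, so one may ask how much of them regularity gives back. Suppose that a Lipschitz mapping on a smooth space $X$ is regular at some point. Is $Y$ as smooth as $X$? Is there a linear operator from $X$ onto $Y$?

Such an operator cannot in general be found by differentiating $h$. The mapping
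$$h(x)=\Big(x_n+\frac{\sin nx_1}{2n}\Big)_{n\ge1}$$
is a Lipschitz isomorphism of $c_0$, and it is nowhere Gâteaux differentiable.

Lipschitz mappings that are globally regular were introduced as *Lipschitz quotient mappings* by Bates, Johnson, Lindenstrauss, Preiss, and Schechtman [3]. They proved that a Lipschitz quotient of $L_p$, $1<p<\infty$, is a linear quotient, and that a Lipschitz quotient of an Asplund space is Asplund. Lima and Randrianarivony [19] and Dilworth, Kutzarova, Lancien, and Randrianarivony [7] obtained further results for domains with Rolewicz's property $(\beta)$, all of which are reflexive. In the other direction, every separable Banach space is a Lipschitz quotient of any separable space containing $\ell_1$ [16]. A recent preprint [22] gives separable spaces that are Lipschitz isomorphic but not linearly isomorphic. We refer to [14] for a survey of the nonlinear theory.

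Our main result is a converse to the Lyusternik–Graves theorem for the spaces $C(K)$ with $K$ countable and compact. *If a mapping from such a space into a Banach space $Y$ is Lipschitz near a point and regular at that point, then $Y$ is a linear quotient of $C(K)$* (Theorem 4.5). To our knowledge this is new even for $c_0$. The closest earlier results concern Lipschitz isomorphisms. Godefroy, Kalton, and Lancien [11] proved that they preserve the class of subspaces of $c_0$. Dutrieux [8] proved that a space Lipschitz isomorphic to a quotient of $c_0$ is a quotient of $c_0$, provided that its dual has the approximation property. Theorem 4.5 needs neither injectivity nor the approximation property, and it covers every countable $K$.

Our second result concerns the smoothness of the range. A separable space has an equivalent Fréchet-smooth norm exactly when its Szlenk index is countable, and this index measures the degree of asymptotic smoothness. *If $X^*$ is separable and a mapping from $X$ to $Y$ is Lipschitz near a point and regular at that point, then $\operatorname{Sz}(Y)\le \operatorname{Sz}(X)$* (Theorem 3.2). It was known that the condition $\operatorname{Sz}(X)\le\omega$ is preserved by uniform homeomorphisms [12]. For Lipschitz quotients, Dutrieux [9] used descriptive set theory to bound $\operatorname{Sz}(Y)$ by a universal function of $\operatorname{Sz}(X)$. We show that the identity is such a function. The Lipschitz classification of the separable $C(K)$ spaces follows.

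Several tools are borrowed. The use of nearly maximal directional derivatives and density points to obtain approximate Fréchet derivatives follows [15]. Here it replaces the topological Gorelik principle of [11, 12], which applies to homeomorphisms. The renorming in Theorem 3.4 comes from [11], and we use the equality of the Szlenk and convex Szlenk indices [18]. Theorem 4.5 starts from the differentiability theorem of Lindenstrauss and Preiss [21] and averages derivatives over a Hilbert cube, as Godefroy and Kalton [10] did for liftings. The main additional step is to discretize this average without losing surjectivity (Lemma 4.3). A related passage from $L_1$ to $\ell_1$ is studied in [13].

In §2 we fix terminology and prove an inequality for regular Lipschitz mappings. We apply it to the smoothness of the range in §3, and we construct the linear surjection in §4.

## 2. Nondegenerate mappings and a finite-codimension inequality

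Throughout, $X$ and $Y$ are nonzero real Banach spaces, $B_X$ is the closed unit ball of $X$, and subspaces are closed. We call $Y$ a *linear quotient* of $X$ if some bounded linear operator maps $X$ onto $Y$. For a mapping $h$ with values in $Y$ and for $q\in Y^*$, we write $h_q:=\langle q,h(\cdot)\rangle$.

**DEFINITION 2.1** (see [5, Def. 4.1]). *Let $S\subset X$ be closed. A mapping $h:X\to Y$ is* regular with respect to $S$ *at $x_0\in S$ if there are $\rho,\Lambda>0$ such that*
$$d(x,S\cap h^{-1}(y))\le\Lambda\|h(x)-y\|$$
*for all $x\in S\cap(x_0+\rho B_X)$ and $y\in h(x_0)+\rho B_Y$. When $S=X$ we say that $h$ is* regular *at $x_0$.*

The space $Y$ is a *Lipschitz quotient* of $X$ if there are a Lipschitz mapping $h:X\to Y$ and $a>0$ such that $h(x+rB_X)\supset h(x)+arB_Y$ for all $x\in X$ and $r>0$. Such a mapping is regular at every point.

We will use only a scalar consequence of regularity. For a real function $f$, put
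$$\operatorname{lip}f(x):=\limsup_{x'\to x}\frac{|f(x')-f(x)|}{\|x'-x\|}.$$

**DEFINITION 2.2.** *Let $U\subset X$ be nonempty, open, and convex, and let $c>0$. A Lipschitz mapping $h:U\to Y$ is $c$-*nondegenerate *if*
$$\operatorname{lip}h_q(x)\ge c\|q\|\qquad\text{for all }x\in U,\ q\in Y^*.$$
*It is* nondegenerate *if this holds for some $c>0$.*

**PROPOSITION 2.3.** *Let $h:X\to Y$ be Lipschitz near $x_0$ and regular with respect to $S$ at $x_0$. If $x_0$ lies in the closure of the interior of $S$, in particular if $S=X$, then $h$ is nondegenerate on some open ball.*

*Proof.* Choose an open ball $U\subset S\cap(x_0+\rho B_X)$ on which $h$ is Lipschitz and satisfies $\|h-h(x_0)\|\le\rho/2$. Let $x\in U$ and $\|y\|=1$. For small $t>0$ there is $x_t$ with $h(x_t)=h(x)+ty$ and $0<\|x_t-x\|\le2\Lambda t$. Hence $\operatorname{lip}h_q(x)\ge|\langle q,y\rangle|/(2\Lambda)$. Take the supremum over $y$. $\square$

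*Remark* 2.4. Let $h:U\to Y$ be nondegenerate. No nonzero functional vanishes on $h(U)$, so $Y$ is separable whenever $X$ is. If $X$ is finite dimensional, then $\dim Y\le\dim X$. Indeed, let $F\subset Y^*$ be a finite-dimensional subspace. By Rademacher's theorem the functions $h_q$, $q\in F$, have a common point of differentiability $x$, and $q\mapsto\nabla h_q(x)$ is injective on $F$.

Let $h:U\to Y$ be $L$-Lipschitz. For a bounded set $A\subset Y^*$ and $e\in X$, define
$$\sigma_A(e):=\sup\Big\{\frac{h_q(x+te)-h_q(x)}{t}:\ q\in A,\ t>0,\ x\in U,\ x+te\in U\Big\},$$
with $\sup\emptyset=-\infty$, and write $\sigma_q:=\sigma_{\{q\}}$. The function $\sigma_q$ is positively homogeneous and $|\sigma_q(e)|\le L\|q\|\|e\|$. It is also subadditive, because a segment in $U$ with direction $e_1+e_2$ can be replaced by a fine zigzag in $U$ with directions $e_1$ and $e_2$. Thus $\sigma_q$ is the support function of a nonempty weak-star compact convex set
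$$\Phi(q)\subset L\|q\|B_{X^*}.$$
We put $\Phi(A):=\bigcup_{q\in A}\Phi(q)$, so that $\sigma_A$ is the support function of $\Phi(A)$.

As in the proof of [5, Thm. 4.7], the difficulty is that multipliers $q$ may converge weak-star without converging in norm. This is recorded by the *Szlenk derivative* of a bounded subset $A$ of a dual space,
$$s_\varepsilon A:=\{q\in A:\ \operatorname{diam}(A\cap V)>\varepsilon\text{ for every weak-star neighbourhood }V\text{ of }q\}.$$
To compare $\sigma_{s_\varepsilon A}$ with $\sigma_A$ we need a lemma about one real function.

**LEMMA 2.5.** *Let $f:U\to\mathbb R$ be Lipschitz, let $Z$ be a subspace of $X$, and let $e\in X$, $M\in\mathbb R$, and $r,\kappa>0$. Suppose that*
$$f(x+t(e+z))-f(x)\le tM\tag{1}$$
*whenever $z\in rB_Z$, $t>0$, and both points lie in $U$. Let $E$ be a finite-dimensional subspace containing $e$, and let $a\in U$. Then at almost every $x\in U\cap(a+E)$ the restriction of $f$ to $U\cap(a+E)$ has a derivative $\ell\in E^*$ with the following property: if $\ell(e)>M-\kappa r$, then*
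$$|f(x+v+z)-f(x)-\ell(v)|\le\kappa\|z\|+o(\|v\|)\tag{2}$$
*as $(v,z)\to0$ in $E\times Z$.*

*Proof.* Put $b:=M-\kappa r$. For $m\ge1$ let $G_m$ be the Borel set of points $u\in a+E$ such that $u+se\in U$ for $|s|\le1/m$ and
$$\frac{f(u+se)-f(u)}{s}\ge b\qquad\text{for }0<|s|\le 1/m.$$
Let $u\in G_m$ and $z\in Z$ satisfy $0<\|z\|\le r/m$ and $u+z\in U$. Set $s:=\|z\|/r$. Applying (1) in the directions $e-z/s$ and $e+z/s$ gives
$$f(u+z)\ge f(u+se)-sM\ge f(u)-s(M-b),$$
$$f(u+z)\le f(u-se)+sM\le f(u)+s(M-b).$$
Therefore
$$|f(u+z)-f(u)|\le\kappa\|z\|.\tag{3}$$

By the theorems of Rademacher and Lebesgue, almost every $x$ is a point of differentiability of the restriction and a density point of each $G_m$ that contains it. If $\ell(e)>b$ at such a point, then $x\in G_m$ for some $m$. For small $v\in E$ we can then choose $v'\in E$ with $x+v'\in G_m$ and $\|v'-v\|=o(\|v\|)$. We have
$$f(x+v+z)-f(x+v'+z)=o(\|v\|),\qquad f(x+v')-f(x)=\ell(v)+o(\|v\|).$$
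Together with (3) at $u=x+v'$, this proves (2). $\square$

**THEOREM 2.6.** *Let $h:U\to Y$ be $c$-nondegenerate and let $A\subset Y^*$ be bounded. Then, for every subspace $Z\subset X$ of finite codimension, every nonzero $e\in X$, and all $\varepsilon,r>0$,*
$$\sigma_{s_\varepsilon A}(e)+\frac{c\,\varepsilon r}{12}\le\sup_{z\in rB_Z}\sigma_A(e+z).\tag{4}$$

*Proof.* We may assume that $s_\varepsilon A\neq\emptyset$. Let $M$ be the right-hand side of (4). Suppose that $q\in s_\varepsilon A$ and $\kappa>0$ satisfy
$$\sigma_q(e)>b:=M-\kappa r.$$
It suffices to show that $\kappa\ge c\varepsilon/12$.

*Step 1.* Choose $b'>b$, $t>0$, and $a\in U$ with $a+te\in U$ such that $q$ belongs to the weak-star open set
$$V:=\{q'\in Y^*:\ \langle q',h(a+te)-h(a)\rangle>tb'\}.$$
There is a sequence $(q_n)$ in $A\cap V$ such that
$$\|q_n-q\|>\varepsilon/2\quad\text{and}\quad\|q_n-q_m\|>\varepsilon/2\qquad(m\ne n).$$
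Indeed, once $q_1,\dots,q_{n-1}$ are chosen, the points of $V$ at distance greater than $\varepsilon/2$ from each of them form a weak-star neighbourhood of $q$. Its intersection with $A$ has diameter greater than $\varepsilon$, so it contains a suitable $q_n$. The functions $f_n:=h_{q_n}$ have a common Lipschitz constant, and each satisfies (1).

*Step 2.* Lift a finite $\frac14$-net of the unit sphere of $X/Z$ to vectors of norm at most $\frac32$, and let $E$ be spanned by these vectors and $e$. By successive approximation, every $w\in X$ can be written as
$$w=v+z,\qquad v\in E,\quad z\in Z,\quad\|v\|\le2\|w\|,\quad\|z\|\le3\|w\|.\tag{5}$$

Fix $b''\in(b,b')$. Let $D$ be a small closed ball about $0$ in a complement of $\mathbb Re$ in $E$. We may arrange that the cylinder $C:=a+D+[0,t]e$ lies in $U$ and that
$$f_n(x+te)-f_n(x)\ge tb''\qquad\text{for all }x\in a+D\text{ and all }n.$$
The derivative of $f_n$ in the direction $e$ then has mean at least $b''$ over $C$, and by (1) it never exceeds $M$. Hence it exceeds $b$ on a subset of $C$ of relative measure at least $(b''-b)/(M-b)$.

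*Step 3.* This bound is positive and independent of $n$, so the points belonging to infinitely many of these subsets form a set of positive measure. By Lemma 2.5, there is one point $x\in C$ at which (2) holds for infinitely many $f_n$, with derivatives $\ell_n\in E^*$. For two such indices $m\ne n$, nondegeneracy, (2), and (5) give
$$\frac{c\varepsilon}{2}\le\operatorname{lip}(f_n-f_m)(x)\le2\|\ell_n-\ell_m\|+6\kappa.$$
The $\ell_n$ are bounded in a finite-dimensional space, so $\|\ell_n-\ell_m\|$ can be made arbitrarily small. Thus $\kappa\ge c\varepsilon/12$. $\square$

## 3. Smoothness of the range space

Iterate $s_\varepsilon$ transfinitely, taking intersections at limit ordinals. The *Szlenk index* $\operatorname{Sz}(X)$ is the least ordinal $\alpha$ such that $s^\alpha_\varepsilon B_{X^*}=\emptyset$ for every $\varepsilon>0$. We put $\operatorname{Sz}(X)=\infty$ if there is none. The *convex Szlenk index* is defined in the same way from the derivation
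$$\hat s_\varepsilon W:=\operatorname{cl}^*\operatorname{co}(s_\varepsilon W)$$
of weak-star compact convex sets. We use two known facts about a separable space $X$.

(a) $\operatorname{Sz}(X)\ne\infty$ if and only if $X^*$ is separable. In that case $\operatorname{Sz}(X)$ is $1$ when $X$ is finite dimensional and a countable limit ordinal otherwise (see [17]).

(b) The Szlenk index and the convex Szlenk index of $X$ are equal (Lancien, Procházka, and Raja [18]).

Inequality (4) does not match the derivations in $Y^*$ and $X^*$ step by step. It does match them in blocks of length $\omega$.

**LEMMA 3.1.** *Let $h:U\to Y$ be $1$-Lipschitz and $c$-nondegenerate. Let $0<\varepsilon\le1$ and $\delta:=c\varepsilon/48$. Suppose that $A\subset B_{Y^*}$, that $W\subset B_{X^*}$ is weak-star compact and convex, and that $\Phi(A)\subset W$. Then*
$$\Phi(s_\varepsilon^\omega A)\subset\hat s^\omega_\delta W.$$

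*Proof.* Note that $c\le1$, so $\delta\le1/48$. We first prove that, for any $A\subset B_{Y^*}$, any weak-star compact convex $W\subset B_{X^*}$, and $0\le\eta<\eta'\le\delta$,
$$\Phi(A)\subset W+\eta B_{X^*}\quad\Longrightarrow\quad\Phi(s^n_\varepsilon A)\subset\hat s_\delta W+\eta'B_{X^*}\ \text{ for some }n<\omega.\tag{6}$$

Choose $n$ with $3(1-2\delta)^n<\eta'-\eta$. Fix a unit vector $e\in X$, put
$$m(e):=\sup\{\langle p,e\rangle:\ p\in\hat s_\delta W\},$$
and take any $b\ge-2$ with $b>m(e)+\eta$. The weak-star compact set $\{p\in W:\langle p,e\rangle\ge b-\eta\}$ misses $s_\delta W$. It is therefore covered by finitely many sets of diameter at most $\delta$, and so lies in $F+\delta B_{X^*}$ for a finite set $F$. Let $Z$ be the common kernel of the members of $F$. Then
$$|\langle p,z\rangle|\le2\delta\|z\|\qquad\text{whenever }z\in Z,\ p\in\Phi(A),\ \langle p,e\rangle\ge b.\tag{7}$$

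Put $A_j:=s_\varepsilon^jA$ and $M_j:=\sigma_{A_j}(e)$, so that $1\ge M_0\ge M_1\ge\cdots$. Suppose that $r:=M_j-b>0$, and let $p\in\Phi(A_j)$ and $z\in rB_Z$. If $\langle p,e\rangle\ge b$, then $\langle p,e+z\rangle\le M_j+2\delta r$ by (7). Otherwise $\langle p,e+z\rangle\le b+r=M_j$, because $\|p\|\le1$. Theorem 2.6 now gives
$$M_{j+1}+4\delta r\le M_j+2\delta r,$$
that is, $M_{j+1}-b\le(1-2\delta)(M_j-b)$. Since $M_0-b\le3$, we obtain in all cases
$$M_n\le b+3(1-2\delta)^n<b+\eta'-\eta.$$

If $\hat s_\delta W\ne\emptyset$, let $b$ decrease to $m(e)+\eta$. Then $\sigma_{A_n}(e)\le m(e)+\eta'$ for every unit vector $e$, and (6) follows by separation. If $\hat s_\delta W=\emptyset$, take $b=-2$. Then $M_n<-1$, which forces $A_n=\emptyset$, and (6) holds again.

Now assume that $\Phi(A)\subset W$. Given an integer $k\ge1$ and $0<\eta\le\delta$, apply (6) $k$ times, with the radii $0,\eta/k,2\eta/k,\dots,\eta$. This yields
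$$\Phi(s_\varepsilon^\omega A)\subset\hat s^k_\delta W+\eta B_{X^*}.$$
Let $\eta\to0$ and intersect over $k$. $\square$

**THEOREM 3.2.** *Let $X$ have separable dual. Suppose that there is a nondegenerate mapping from an open convex subset of $X$ into $Y$. This holds, in particular, if some mapping $h:X\to Y$ is Lipschitz near a point and regular at that point. Then $Y^*$ is separable and*
$$\operatorname{Sz}(Y)\le\operatorname{Sz}(X).$$

*Proof.* The assertion about regular mappings is Proposition 2.3. By Remark 2.4, $Y$ is separable and we may assume that $X$ is infinite dimensional. After scaling, the mapping is $1$-Lipschitz and $c$-nondegenerate, so $\Phi(B_{Y^*})\subset B_{X^*}$.

Let $\varepsilon$ and $\delta$ be as in Lemma 3.1. That lemma and transfinite induction give
$$\Phi(s_\varepsilon^{\omega\cdot\alpha}B_{Y^*})\subset\hat s_\delta^{\omega\cdot\alpha}B_{X^*}\qquad\text{for every ordinal }\alpha.$$
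By (a), $\operatorname{Sz}(X)=\omega\cdot\alpha$ for some $\alpha$. By (b), the right-hand side is empty for this $\alpha$. Each set $\Phi(q)$ is nonempty, so $s_\varepsilon^{\operatorname{Sz}(X)}B_{Y^*}=\emptyset$. Since $\varepsilon\in(0,1]$ is arbitrary, the inequality follows, and $Y^*$ is separable by (a). $\square$

**COROLLARY 3.3.** *Lipschitz isomorphic separable Banach spaces have the same Szlenk index. If $K$ and $K'$ are compact metric spaces and $C(K)$ is Lipschitz isomorphic to $C(K')$, then $C(K)$ is linearly isomorphic to $C(K')$.*

*Proof.* If either index differs from $\infty$, Theorem 3.2 applies in both directions. For the second assertion, finite $K$ are covered by Remark 2.4. For countably infinite $K$, the space $C(K)$ has separable dual, and the Szlenk index is a complete isomorphic invariant among these spaces by the theorems of Bessaga–Pełczyński [4] and Samuel [25]. For uncountable $K$, Milutin's theorem says that $C(K)$ is isomorphic to $C[0,1]$, whose index is $\infty$. See [24] for these three results. $\square$

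Inequality (4) also transfers quantitative smoothness. The modulus of asymptotic uniform smoothness of $X$ is
$$\bar\rho_X(r):=\sup_{\|e\|=1}\ \inf_{\dim X/Z<\infty}\ \sup_{z\in rB_Z}\|e+z\|-1.$$

**THEOREM 3.4.** *Let $h:U\to Y$ be $L$-Lipschitz and $c$-nondegenerate, and let $|q|$ be the Lipschitz constant of $h_q$ on $U$. Then $|\cdot|$ is an equivalent dual norm on $Y^*$. If $A$ is its unit ball and diameters are measured in the original norm, then*
$$|q|\le1+\bar\rho_X(r)-\frac{c\,\varepsilon r}{12}\qquad\text{for all }\varepsilon,r>0\text{ and }q\in s_\varepsilon A.\tag{8}$$
*If $X$ is a subspace of $c_0$, then $Y$ is isomorphic to a subspace of $c_0$.*

*Proof.* The norm $|q|=\sup_{\|e\|=1}\sigma_q(e)$ is weak-star lower semicontinuous, and $c\|q\|\le|q|\le L\|q\|$. Since $\sigma_A\le\|\cdot\|$, inequality (8) follows from (4).

If $X\subset c_0$, then $Y$ is separable and $\bar\rho_X(1)=0$. Let $q\in Y^*$ and let $(u_n)$ be weak-star null. If $R>\limsup|q+u_n|$ and $0<\tau<\limsup\|u_n\|$, then $q/R\in s_{\tau/R}A$. Thus (8) gives $|q|\le R-c\tau/12$, and consequently
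$$\limsup|q+u_n|\ge|q|+\frac{c}{12L}\limsup|u_n|.$$
By [11], a separable space whose dual norm satisfies such an inequality with a positive constant is isomorphic to a subspace of $c_0$. $\square$

## 4. Metric regularity and linear surjections

Let $\Omega:=[0,1]^{\mathbb N}$ carry the product Lebesgue measure $\mu$. Let $\Gamma(X)$ be the Fréchet space of continuous mappings $\gamma:\Omega\to X$ with continuous partial derivatives $D_j\gamma$. Its topology is that of uniform convergence of $\gamma$ and of each $D_j\gamma$. A Borel set $N\subset X$ is $\Gamma$-*null* if $\mu(\gamma^{-1}(N))=0$ for a residual set of $\gamma\in\Gamma(X)$. Countable unions of such sets are $\Gamma$-null.

**THEOREM 4.1** (Lindenstrauss and Preiss [21]). *If $K$ is countable and compact, then every real Lipschitz function on $C(K)$ is Fréchet differentiable outside a $\Gamma$-null set.*

For a nondegenerate mapping on $C(K)$, this theorem gives an isomorphic embedding of $Y^*$ into $\ell_1(K)$. That alone is not enough, since all the spaces $C(K)$ with $K$ countably infinite have the same dual. We need an embedding that is weak-star continuous, and we obtain one by averaging.

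Let $\mathcal P_n$ be the finite partition of $\Omega$ obtained by dividing each of the first $n$ factors into $2^n$ equal intervals. We call the members of these partitions *boxes*. Let $\mathbb E_n$ be the conditional expectation with respect to $\mathcal P_n$.

**LEMMA 4.2.** *Let $X=C(K)$ with $K$ countable and compact, and let $h:U\to Y$ be $L$-Lipschitz and $c$-nondegenerate. There are linear operators $T(t):Y^*\to X^*$, defined for almost every $t\in\Omega$, such that*

(i) *$c\|q\|\le\|T(t)q\|\le L\|q\|$ for all $q\in Y^*$;*

(ii) *for every box $P$ and every $e\in X$ there is $y(P,e)\in Y$ with*
$$\int_P\langle T(t)q,e\rangle\,d\mu(t)=\langle q,y(P,e)\rangle\qquad\text{for all }q\in Y^*,$$
*the integrand being measurable.*

*Proof.* By Theorem 3.2, $Y^*$ is separable. Apply Theorem 4.1 to Lipschitz extensions of $h_q$, for $q$ in a countable dense subset of $Y^*$. We obtain a $\Gamma$-null set $N$ such that all these functions are Fréchet differentiable at each $x\in U\setminus N$. Since $h_q$ has Lipschitz constant at most $L\|q\|$, the same then holds for every $q\in Y^*$. At such a point,
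$$c\|q\|\le\operatorname{lip}h_q(x)=\|\nabla h_q(x)\|\le L\|q\|.$$

For $e\in X$ and $\eta>0$, consider the set of $\gamma\in\Gamma(X)$ such that
$$\sup_{t\in\Omega}\|\lambda D_j\gamma(t)-e\|<\eta\qquad\text{for some }j\ge1\text{ and }\lambda>0.\tag{9}$$
This set is open. It is also dense, because
$$\gamma_n(t):=\gamma(t_1,\dots,t_n,0,0,\dots)+n^{-1}t_{n+1}e$$
converges to $\gamma$ in $\Gamma(X)$ and satisfies $nD_{n+1}\gamma_n=e$. The condition $\gamma(\Omega)\subset U$ defines a nonempty open set. As $X$ is separable, Baire's theorem gives a $\gamma$ such that $\gamma(\Omega)\subset U$, $\mu(\gamma^{-1}(N))=0$, and (9) holds for all $e$ and $\eta$.

For $t\notin\gamma^{-1}(N)$ put $T(t)q:=\nabla h_q(\gamma(t))$. Then (i) holds. The function $\langle T(\cdot)q,e\rangle$ is measurable, being a limit of difference quotients.

To prove (ii), fix $j$ and write $P=P'\times I$, where $I$ is the $j$th factor and has endpoints $a<b$. The function $h_q\circ\gamma$ is Lipschitz in $t_j$. The chain rule and Fubini's theorem give
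$$\int_P\langle T(t)q,D_j\gamma(t)\rangle\,d\mu(t)=\Big\langle q,\int_{P'}\big[h(\gamma(t',b))-h(\gamma(t',a))\big]\,dt'\Big\rangle,$$
where the last integral is a Bochner integral in $Y$. By (9) and (i), the functional $q\mapsto\int_P\langle T(t)q,e\rangle\,d\mu$ therefore lies within distance $L\eta$ of $Y$ in $Y^{**}$. This holds for every $\eta>0$, so the functional belongs to $Y$. $\square$

The next lemma allows each coordinate of $T(\cdot)q$ to be replaced by finitely many of its averages. It uses the fact that one of the operators $T(t)$ already embeds $Y^*$ into $\ell_1$.

**LEMMA 4.3.** *Let $G$ be a Banach space and $J:G\to\ell_1$ an isomorphic embedding. Let $T_i:G\to L_\infty(\mu)$, $i\ge1$, be bounded linear operators, and suppose that for some $\theta>0$,*
$$\theta\|Jq\|\le\sum_{i}\|T_iq\|_1<\infty\qquad(q\in G).$$
*Then there are integers $n_1<n_2<\cdots$ such that*
$$\sum_i\|\mathbb E_{n_i}T_iq\|_1\ge\frac\theta2\|Jq\|\qquad(q\in G).$$

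*Proof. Step 1.* Let $(v_n)$ be unit vectors in $\ell_1$ and let $\eta>0$. We recall why some $\phi\in B_{\ell_\infty}$ satisfies $\langle\phi,v_n\rangle\ge1-8\eta$ along a subsequence.

We may assume that $v_n\to v$ coordinatewise. After passing to a further subsequence, there are finite sets $F_0\subset F_1\subset\cdots$ such that
$$\|v1_{F_0^c}\|<\eta,\qquad\|(v_n-v)1_{F_{n-1}}\|<\eta,\qquad\|v_n1_{F_n^c}\|<\eta.$$
Let $\phi$ be $\operatorname{sign}v$ on $F_0$, $\operatorname{sign}v_n$ on $F_n\setminus F_{n-1}$, and zero elsewhere. The sets $F_0$, $F_{n-1}\setminus F_0$, $F_n\setminus F_{n-1}$, and $F_n^c$ contribute at most $2\eta$, $4\eta$, $0$, and $2\eta$, respectively, to $\|v_n\|-\langle\phi,v_n\rangle$.

*Step 2.* Let $\nu$ be a seminorm on $G$, let $T:G\to L_\infty(\mu)$ be a bounded linear operator, and let $0<\tau'<\tau$. Suppose that
$$\nu(q)+\|Tq\|_1\ge\tau\|Jq\|\qquad(q\in G).\tag{10}$$
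We claim that, for all sufficiently large $n$,
$$\nu(q)+\|\mathbb E_nTq\|_1\ge\tau'\|Jq\|\qquad(q\in G).$$

Otherwise, for infinitely many $n$ there is $q_n$ with
$$\|Jq_n\|=1,\qquad\nu(q_n)+\|\mathbb E_nTq_n\|_1<\tau'.$$
The $q_n$ are bounded. Along a subsequence, $\nu(q_n)$ tends to some $\nu_0$ and $Tq_n$ tends weakly in $L_2(\mu)$ to some $g$. For each $m$, the operator $\mathbb E_m$ has finite rank and $\mathbb E_m=\mathbb E_m\mathbb E_n$ for $n\ge m$. Hence
$$\|\mathbb E_mg\|_1=\lim_n\|\mathbb E_mTq_n\|_1\le\tau'-\nu_0.$$
Letting $m\to\infty$ gives $\|g\|_1\le\tau'-\nu_0$.

Fix $\eta>0$. By Step 1 we can pass to a further subsequence all of whose convex combinations $q$ satisfy $\|Jq\|\ge1-8\eta$ and $\nu(q)\le\nu_0+\eta$. By Mazur's theorem, one of these combinations also satisfies $\|Tq-g\|_1<\eta$. Substituting it into (10) gives
$$\tau(1-8\eta)\le\tau'+2\eta.$$
This is false for small $\eta$, which proves the claim.

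*Step 3.* Take $\theta=\theta_0>\theta_1>\cdots>\theta/2$. We choose $n_1<n_2<\cdots$ inductively so that
$$\sum_{i\le m}\|\mathbb E_{n_i}T_iq\|_1+\sum_{i>m}\|T_iq\|_1\ge\theta_m\|Jq\|\qquad(q\in G).$$
To obtain $n_m$, apply Step 2 with $T=T_m$ and with $\nu$ equal to the sum of the terms with $i\ne m$. For fixed $q$, the second sum tends to zero as $m\to\infty$, and the lemma follows. $\square$

We next show that these averages are indexed by a compact space no more complicated than $K$. Let $K=\{k_1,k_2,\dots\}$ be countably infinite and compact, enumerated without repetition. Given $n_1<n_2<\cdots$, put
$$\widetilde K:=\{(i,P):\ i\ge1,\ P\in\mathcal P_{n_i}\}.$$
Call $f:\Omega\to C(K)$ *admissible* if it is constant on each box of some $\mathcal P_n$ and, for every $i$, the function $t\mapsto f(t)(k_i)$ is constant on each $P\in\mathcal P_{n_i}$. We denote the latter constant by $\tilde f(i,P)$.

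**LEMMA 4.4.** *The countable set $\widetilde K$ has a compact Hausdorff topology for which the functions $\tilde f$, with $f$ admissible, form a dense subspace of $C(\widetilde K)$. Moreover, $C(\widetilde K)$ is isomorphic to $C(K)$.*

*Proof.* Let $\Delta\subset\prod_n\mathcal P_n$ be the compact set of decreasing sequences $(P_n)$ of boxes. Give $\widetilde K$ the quotient topology of the surjection
$$K\times\Delta\to\widetilde K,\qquad(k_i,(P_n))\mapsto(i,P_{n_i}).$$
Then $\widetilde K$ is compact. If an admissible $f$ is constant on the boxes of $\mathcal P_m$, then $\tilde f$ pulls back to the continuous function $(k,(P_n))\mapsto f(P_m)(k)$. Thus the functions $\tilde f$ are continuous, and they form an algebra containing the constants.

This algebra separates points. Constant mappings $f$ separate points with different first coordinates. Given $(i,P)$, choose a clopen neighbourhood $V$ of $k_i$ that omits $k_1,\dots,k_{i-1}$. The mapping $f(t):=1_P(t)1_V$ is admissible, because $k_l\in V$ implies $n_l\ge n_i$. It separates $(i,P)$ from every other $(i,P')$. Hence $\widetilde K$ is Hausdorff, and density follows from the Stone–Weierstrass theorem.

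The mapping $(i,P)\mapsto k_i$ is continuous and has finite fibres. By transfinite induction, it sends each Cantor–Bendixson derivative $\widetilde K^{(\alpha)}$ into $K^{(\alpha)}$. Conversely, fixing a point of $\Delta$ embeds $K$ in $\widetilde K$. So $\widetilde K^{(\alpha)}$ is empty exactly when $K^{(\alpha)}$ is. For a countably infinite compact space, the least such $\alpha$ determines its space of continuous functions up to isomorphism [4, 24]. $\square$

We can now prove the main theorem.

**THEOREM 4.5.** *Let $K$ be countable and compact, and let $Y$ be any Banach space. Suppose that there is a nondegenerate mapping from an open convex subset of $C(K)$ into $Y$. This holds, in particular, if some mapping $h:C(K)\to Y$ is Lipschitz near a point and regular at that point. Then $Y$ is a linear quotient of $C(K)$.*

*Proof.* By Remark 2.4 we may assume that $K=\{k_1,k_2,\dots\}$ is infinite. Let $T(t):Y^*\to C(K)^*=\ell_1(K)$ be given by Lemma 4.2, and put
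$$(T_iq)(t):=(T(t)q)(\{k_i\}).$$
This function is measurable, because $1_{\{k_i\}}$ is a bounded pointwise limit of continuous functions. By Lemma 4.2(i), each $T_i:Y^*\to L_\infty(\mu)$ is bounded and
$$c\|q\|\le\sum_i\|T_iq\|_1\le L\|q\|.$$

Fix one $t_0$ at which $T(t_0)$ is defined, and set $J:=T(t_0)$. Lemma 4.3 applies with $G=Y^*$ and $\theta=c/L$. Let $(n_i)$ be the resulting sequence, and form $\widetilde K$. Define
$$R:Y^*\to\ell_1(\widetilde K)=C(\widetilde K)^*,\qquad(Rq)(i,P):=\int_PT_iq\,d\mu.$$
Then $\|Rq\|=\sum_i\|\mathbb E_{n_i}T_iq\|_1$, so
$$\frac{c^2}{2L}\|q\|\le\|Rq\|\le L\|q\|.\tag{11}$$

Let $f=\sum_{P\in\mathcal P_n}1_Pe_P$ be admissible, where $e_P\in C(K)$. By admissibility and Lemma 4.2(ii),
$$\begin{aligned}\langle Rq,\tilde f\rangle&=\sum_i\int_\Omega(T_iq)(t)\,f(t)(k_i)\,d\mu(t)\\&=\int_\Omega\langle T(t)q,f(t)\rangle\,d\mu(t)=\Big\langle q,\sum_{P\in\mathcal P_n}y(P,e_P)\Big\rangle.\end{aligned}$$
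Thus $R^*\tilde f\in Y$. The functions $\tilde f$ are dense in $C(\widetilde K)$, so $R^*$ restricts to a bounded operator $Q:C(\widetilde K)\to Y$ with $Q^*=R$. By (11), $Q^*$ is bounded below, and hence $Q$ is onto. Finally, $C(\widetilde K)$ is isomorphic to $C(K)$ by Lemma 4.4. $\square$

Among separable $C(K)$ spaces, smoothness is exactly the condition under which this converse holds.

**COROLLARY 4.6.** *For a nonempty compact metric space $K$, the following are equivalent:*

(i) *$K$ is countable;*

(ii) *$C(K)$ has an equivalent Fréchet-smooth norm;*

(iii) *whenever a mapping $h:C(K)\to Y$ is Lipschitz near a point and regular at that point, $Y$ is a linear quotient of $C(K)$;*

(iv) *every Lipschitz quotient of $C(K)$ is a linear quotient of $C(K)$.*

*Proof.* Both (i) and (ii) are equivalent to the separability of $C(K)^*$ (see [6]). Theorem 4.5 shows that (i) implies (iii), and (iii) clearly implies (iv). If $K$ is uncountable, then $C(K)$ contains $\ell_1$, so $\ell_1$ is a Lipschitz quotient of $C(K)$ by [16]. It is not a linear quotient, since the weakly sequentially complete space $C(K)^*$ cannot contain $\ell_\infty$. $\square$

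**COROLLARY 4.7.** *Let $K$ be countable and compact. Every Lipschitz quotient of a linear quotient of $C(K)$ is a linear quotient of $C(K)$. In particular, the class of linear quotients of $c_0$ is closed under Lipschitz quotients and under Lipschitz isomorphisms.*

*Proof.* A bounded linear surjection followed by a Lipschitz quotient mapping is a Lipschitz quotient mapping, so Theorem 4.5 applies. For $c_0$, take $K$ to be a convergent sequence together with its limit. $\square$

Both theorems can be read as existence statements for approximate multipliers. The conclusion below is the analogue, for Lipschitz mappings, of the extremal condition in [5, Def. 4.2]. Here $D_F$ denotes the set of Fréchet-viscosity subderivatives.

**COROLLARY 4.8.** *Let $X$ have separable dual. Suppose that $\operatorname{Sz}(Y)>\operatorname{Sz}(X)$, or that $X=C(K)$ and $Y$ is not a linear quotient of $X$. Let $h:X\to Y$ be Lipschitz near $x_0$. Then, for every $\eta>0$, there are $x\in x_0+\eta B_X$ and a unit vector $q\in Y^*$ such that*
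$$0\in D_Fh_q(x)+\eta B_{X^*}.$$

*Proof.* Let $U\subset x_0+\eta B_X$ be an open ball on which $h$ is Lipschitz. By Theorem 3.2 or Theorem 4.5, $h$ is not $(\eta/2)$-nondegenerate on $U$. Hence $\operatorname{lip}h_q(\bar x)<\eta/2$ for some $\bar x\in U$ and some unit vector $q$. The function $h_q+\frac\eta2\|\cdot-\bar x\|$ then has a local minimum at $\bar x$.

Extend $h_q|_U$ to a Lipschitz function on $X$. Since $X$ has an equivalent Fréchet-smooth norm, the fuzzy sum rule [5, Thm. 2.9] applies. It gives viscosity subderivatives of the two summands, at points of $U$, whose sum has norm less than $\eta/2$. The subderivative of the second summand has norm at most $\eta/2$. $\square$

*Remark* 4.9. By Proposition 2.3, Theorems 3.2 and 4.5 also cover regularity with respect to a closed set $S$, provided that $x_0$ lies in the closure of the interior of $S$. Some condition on $S$ is necessary. By [1], $C[0,1]$ is Lipschitz isomorphic to a closed set $S\subset c_0$. By [20], the inverse mapping extends to a Lipschitz mapping $h:c_0\to C[0,1]$. This mapping is regular with respect to $S$ at every point of $S$.

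*Remark* 4.10. Metrizability cannot be dropped from the implication (ii)$\Rightarrow$(iv) of Corollary 4.6. If $I$ has the cardinality of the continuum, then $c_0(I)$ is isomorphic to a $C(K)$ space and has an equivalent Fréchet-smooth norm. Yet it is Lipschitz isomorphic to a space that is not weakly compactly generated [2], and such a space is not a linear quotient of $c_0(I)$. Also, Theorem 3.2 has no analogue for uniform homeomorphisms, since Ribe's separable reflexive space is uniformly homeomorphic to its direct sum with $\ell_1$ [23].

*Remark* 4.11. Corollary 3.3 compares $C(K)$ spaces with one another. If $K$ is countable and an arbitrary Banach space $Y$ is Lipschitz isomorphic to $C(K)$, our results show that $Y$ is a linear quotient of $C(K)$ with the same Szlenk index. We do not prove that $Y$ is isomorphic to $C(K)$. For $c_0$ this is known [11].
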